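\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\alph*)}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathsf P}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\af}{\mathbf a}
\newcommand{\gf}{\mathbf g}
\newcommand{\hf}{\mathbf h}
\newcommand{\tf}{\mathbf t}
\newcommand{\wf}{\mathbf w}
\newcommand{\xf}{\mathbf x}
\newcommand{\Greedy}{\mathrm{Greedy}}
\newcommand{\Denoise}{\mathrm{Denoise}}
\newcommand{\Encode}{\mathrm{Encode}}

\begin{document}

\title{Bases in which computing $\beta$-expansions is $\PP$-complete,\\ and application to A/D conversion}
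\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We prove that computing a digit of the greedy $\beta$-expansion, that is, predicting the map $s\mapsto\beta s \bmod 1$, is $\PP$-complete for the fixed base $\beta=1.766\ldots$ defined by $\sum_{k\ge0}\beta^{-2^k}=1$. The same holds for a dense set of fixed bases, and when a rational base is part of the input. The problem is $\PP$-hard whenever the ones in the expansion of $1$ have positions whose consecutive ratios stay away from $1$ and $\infty$, provided that the reduction may read this expansion. For a second explicit base, finding \emph{any} expansion of a given number is $\PP$-hard, although converting back to binary takes logarithmic space. In Pisot and Salem bases, all these problems take logarithmic space. Other fixed algebraic bases, such as $3/2$, are left open.

\tableofcontents

\section{Introduction}

Changing from one integer base to another takes logarithmic space, and hence polylogarithmic parallel time \cite{HAB}. In a base $\beta\in(1,2)$, the digits come from iterating $s\mapsto\beta s\bmod 1$ \cite{Re,Pa}, or a redundant variant of this map that is used in A/D converters with imprecise comparators \cite{DDGV}. Each digit then seems to depend on all the earlier ones. Abadie and B\"olcskei \cite{AB} studied the price of using base $\beta$ instead of base $2$. They compared the Kolmogorov complexities of the two kinds of expansion and, for Pisot bases, removed the noise of the converter with a linear number of arithmetic operations \cite[Section 5]{AB}. Kolmogorov complexity does not limit the resources of the decoder, so their comparison does not tell whether the change of base is a mere re-encoding or hides a real computation. We show that, for certain simply defined bases, it can hide an arbitrary polynomial-time computation.

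Earlier work on the cost of $\beta$-expansions mostly concerns automata and upper bounds. Finite automata normalize over every digit set exactly when $\beta$ is a Pisot number \cite{Fr,BF}. See also \cite[Section 5]{AF} for polynomial-time conversion to Pisot bases, and \cite{FPS} for parallel addition with enlarged digit sets. The closest hardness result that we know is due to Karloff and Ruzzo \cite{KR}: the superincreasing knapsack problem, which a greedy algorithm solves, is $\PP$-complete. There the circuit is written into the weights, whereas our weights are the powers of one fixed number. In dynamics, piecewise affine maps of the plane simulate Turing machines \cite{Mo,KCG}, and so do some analytic maps of the real line, with exponential slowdown \cite{KM}. We know of no earlier $\PP$-completeness result for a fixed interval map with finitely many affine pieces. Ours has two.

\subsection{Notation}

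Infinite sequences are set in boldface, and $\xf_{1:n}=x_1\ldots x_n$. Finite words are padded with zeros when needed. We write $<_L$ for the lexicographic order and $\sigma$ for the left shift. A bounded integer sequence $\xf$ is identified with the series $\xf(X)=\sum_{i\ge1}x_iX^i$, and its value in base $\beta$ is $\pi_\beta(\xf):=\xf(1/\beta)$. The standard basis of $\Z^3$ is $e_1,e_2,e_3$. Implied constants may depend on the base.

\subsection{$\beta$-expansions}

Let $\beta\in(1,2)$. A $\beta$-expansion of $s\in[0,1]$ is any $\xf\in\{0,1\}^\N$ with $\pi_\beta(\xf)=s$. The \emph{greedy} expansion $\gf$ is given by
\[
r_0=s,\qquad g_i=\lfloor\beta r_{i-1}\rfloor,\qquad r_i=\beta r_{i-1}-g_i .
\]
We denote the greedy expansion of $1$ by $\tf$, and the positions of its ones by $D_\beta=\{1=d_1<d_2<\cdots\}$. We use two theorems of Parry \cite{Pa}.
\begin{enumerate}[label=(P\arabic*)]
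\item A binary sequence $\tf\ne10^\infty$ with $t_1=1$ is the greedy expansion of $1$ in some base in $(1,2)$ if and only if $\sigma^i\tf<_L\tf$ for all $i\ge1$.
\item If $D_\beta$ is infinite, a binary sequence $\gf$ is the greedy expansion of a number in $[0,1)$ if and only if $\sigma^i\gf<_L\tf$ for all $i\ge0$.
\end{enumerate}

\begin{definition}
An infinite set $D=\{1=d_1<d_2<\cdots\}\subseteq\N$ is \emph{lacunary} if there are constants with $1<\lambda\le d_{k+1}/d_k\le\Lambda<\infty$ for all $k$. A base $\beta$ is \emph{lacunary} if $D_\beta$ is. It is a \emph{Fredholm base} if $D_\beta$ differs from $\{1,2,4,8,\ldots\}$ in finitely many elements.
\end{definition}

By (P1), the solution $\beta_1=1.766\ldots$ of
\begin{equation}\label{eq:beta1}
\beta^{-1}+\beta^{-2}+\beta^{-4}+\beta^{-8}+\cdots=1
\end{equation}
is a Fredholm base.

\begin{lemma}\label{lem:dense}
Fredholm bases are dense in $(1,2)$.
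\end{lemma}
\begin{proof}
Take any base $\beta$, let $n\ge d_2$, and put $\wf=\tf_{1:n}0^\infty$. For $1\le i<n$, (P1) gives $\sigma^i\wf\le_L\wf$. The inequality is strict because $\sigma^i\wf$ has fewer ones, and it is decided in the first $n$ places. Insert ones into $\wf$ at all powers of two larger than $2n$. These comparisons are unaffected, and every later shift starts with $0$ or $10^n$. By (P1) we obtain the expansion of $1$ in a Fredholm base. This base tends to $\beta$ as $n\to\infty$, since the associated series increase on $(0,1)$ and converge to $\tf(X)$.
\end{proof}

\subsection{Computational complexity}

We refer to \cite{GHR} for the classes $\mathsf L\subseteq\NC\subseteq\PP$ of problems solvable in logarithmic space, by circuits of polynomial size and polylogarithmic depth, and in polynomial time. The nonuniform version of $\NC$ is written $\NC/\mathrm{poly}$. Reductions use logarithmic space, so a $\PP$-hard problem is not in $\NC$ unless $\NC=\PP$. We need the following facts.
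\begin{enumerate}[label=(C\arabic*)]
\item Logarithmic-space functions are closed under composition. They include iterated sums, iterated products and quotients of binary integers \cite{HAB}. A fixed real algebraic number can be approximated to $n$ bits in space $O(\log n)$ \cite{Je}.
\item A \emph{monotone circuit} is a list of gates, each the AND or the OR of a set of earlier gates. An empty AND equals $1$ and an empty OR equals $0$. Computing the value of the circuit, meaning that of its last gate, is $\PP$-complete \cite{Go}.
\end{enumerate}
For a fixed base $\beta$, we consider three problems on binary words.
\begin{description}
\item[$\Greedy(\beta)$.] Given $y$ and $i\le|y|$, decide whether the $i$-th greedy digit of $\pi_2(y)$ is $1$.
\item[$\Denoise(\beta)$.] Given $x$ and $i\le|x|$, decide whether $\pi_\beta(x)<1$ and the $i$-th greedy digit of $\pi_\beta(x)$ is $1$.
\item[$\Encode(\beta)$.] Given $y$, output any $x$ with $|\pi_\beta(x)-\pi_2(y)|\le2^{-|y|}$.
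\end{description}

\subsection{Main results}

\begin{theorem}\label{thm:greedy}
Let $\beta\in(1,2)$.
\begin{enumerate}
\item If $\beta$ is lacunary, then $\Greedy(\beta)$ and $\Denoise(\beta)$ are $\PP$-hard, under reductions that receive a polynomially long prefix of $\tf$ as additional input.
\item If $\beta$ is a Fredholm base, for instance the base $\beta_1$ of \eqref{eq:beta1}, then both problems are $\PP$-complete, with no additional input.
\end{enumerate}
\end{theorem}

The difficulty is not stored in the base: $n$ bits of a Fredholm base can be computed in space $O(\log n)$, by Lemma~\ref{lem:approx}. The reduction tolerates small changes of $\beta$, which gives two further statements.

\begin{corollary}\label{cor:generic}
\begin{enumerate}
\item Given rationals $\beta\in(1,2)$ and $s\in[0,1)$ in binary, and $i$ in unary, computing the $i$-th greedy digit of $s$ is $\PP$-complete. This remains true if $\beta$ is restricted to any fixed nonempty open subinterval.
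\item Unless $\PP\subseteq\NC/\mathrm{poly}$, the bases $\beta$ with $\Greedy(\beta)\in\NC/\mathrm{poly}$ form a meagre subset of $(1,2)$.
\end{enumerate}
\end{corollary}

One might hope that redundancy helps, and that some expansion other than the greedy one is always easy to find. This fails for the solution $\beta_2=1.99998\ldots$ of
\begin{equation}\label{eq:beta2}
\sum_{i=1}^{16}\beta^{-i}+(1+\beta^{-2})\sum_{k\ge5}\beta^{-2^k}=1 .
\end{equation}

\begin{theorem}\label{thm:any}
Let $\beta=\beta_2$. From a monotone circuit one can compute, in logarithmic space, a word $y$ and an index $i$ such that $x_i$ is the value of the circuit for every $\xf\in\{0,1\}^\N$ with $|\pi_\beta(\xf)-\pi_2(y)|\le2^{-|y|}$. Thus every solution of $\Encode(\beta)$ is $\PP$-hard. On the other hand, $\Encode(\beta)$ has a polynomial-time solution, and $\pi_\beta(x)$ can be approximated to $|x|$ bits in logarithmic space.
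\end{theorem}

Unless $\mathsf L=\PP$, the classical bases behave differently. Recall that an algebraic integer $\beta>1$ is a Pisot or Salem number if its other conjugates have modulus at most $1$.

\begin{theorem}\label{thm:pisot}
If $\beta\in(1,2)$ is a Pisot or Salem number, then $\Greedy(\beta)$, $\Denoise(\beta)$ and $\Encode(\beta)$ can be solved in logarithmic space.
\end{theorem}

These results do not classify all bases. Lacunary bases are transcendental \cite{CZ}, and we prove no lower bound for a fixed algebraic base such as $3/2$, nor for a Lebesgue-typical base.

\subsection{Application: the cost of denoising and simulating an A/D converter}

The converter of \cite{DDGV}, in the form given in \cite[Section 1.3]{AB}, starts from $r=s$. It repeatedly outputs a bit $x_i$ and replaces $r$ by $\beta r-x_i$. Its comparator must choose $0$ if $r<1/\beta$ and $1$ if $r>1/(\beta(\beta-1))$, and may do anything in between. The possible outputs are the $\beta$-expansions of $s$.

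The denoiser of \cite{AB} replaces an output word by the lexicographically largest word of the same length and value. In a transcendental base, this changes nothing. Dropping the constraint on the length gives the greedy expansion, which depends only on the value of the word in every base. By Theorem~\ref{thm:pisot}, this form of denoising has a fast parallel algorithm in Pisot and Salem bases. By Theorem~\ref{thm:greedy} and Lemma~\ref{lem:dense}, arbitrarily close to each of them is a base where it has none, unless $\NC=\PP$.

Theorem~\ref{thm:any} concerns the converter itself. With gain $\beta_2$, this device with one analog register evaluates any monotone circuit encoded in its input, whatever its comparator does in the tolerated range. The input and the gain must be exponentially precise, so this is a limit on simulating the converter and not a design for a computer.

\subsection{Organisation of the paper}

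Section~\ref{sec:tools} draws a circuit in a three-dimensional grid and lays the grid out on the integers. Sections~\ref{sec:greedy} and~\ref{sec:any} prove the lower bounds, for the greedy expansion and for all expansions respectively. Section~\ref{sec:upper} proves the upper bounds. One of them needs a transcendence measure, which is derived in the appendix.

\section{Circuits and lacunary sets}\label{sec:tools}

The idea of the reduction is the following. Since $\beta^{-p}=\sum_{d\in D_\beta}\beta^{-p-d}$, a digit $1$ at position $p$ can be traded for ones on $p+D_\beta$. Place ones at $p<p'$, and a debt $-1$ at a position just after $p'$ that belongs to both $p+D_\beta$ and $p'+D_\beta$. If the first $1$ is traded, it pays the debt and the second $1$ can stay. Otherwise the second must be traded. The greedy expansion thus selects a lexicographically first maximal independent set, a task that is $\PP$-complete for general graphs \cite{Co}. Two obstacles remain. Our graph is dictated by $D_\beta$, and every trade sends ones to infinitely many unintended places, where they must not collide.

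\subsection{Circuits in a grid}

Let $Z\subset\Z^3$ be finite. The \emph{predecessors} of $z\in Z$ are the points $z-e_l$ that belong to $Z$. Define $b:Z\to\{0,1\}$ recursively by
\begin{equation}\label{eq:b}
b(z)=1\iff b(z')=0\ \text{ for some predecessor } z' \text{ of } z .
\end{equation}
Later, $b(z)=1$ will mean that the digit attached to $z$ is traded. As for sandpiles \cite{MN}, the third dimension lets monotone wires cross.

\begin{lemma}\label{lem:grid}
From a monotone circuit with $k$ gates one can compute, in logarithmic space, a set $Z\subseteq\{0,\ldots,4k+5\}^3$ and a point $z^*\in Z$ such that:
\begin{enumerate}
\item the value of the circuit is $1-b(z^*)$, and $b$ is not identically zero;
\item if $z\in Z$ has more than one predecessor, these are exactly $z-e_2$ and $z-e_3$;
\item if $z-e_2$ and $z-e_3$ belong to $Z$, then so does $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
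Append an AND gate whose only input is gate $k$. Put $\varepsilon_j=1$ if gate $j$ is an AND, and $\varepsilon_j=0$ otherwise. Write $[u,v,w]:=(4u+\varepsilon_u,4v,4w)$. Let $Z$ consist of the points $[j,j,j]$ and, for each wire from gate $i$ to gate $j>i$, of the lattice points on the three segments
\[
[i,i,i]\to[j,i,i]\to[j,j,i]\to[j,j,j].
\]
Let $z^*=[k+1,k+1,k+1]$.

Call a value of the $l$-th coordinate \emph{coarse} if it is the $l$-th coordinate of some $[u,v,w]$. Coarse values are at least $3$ apart, and on a segment of direction $l$ the other two coordinates are coarse. If $z$ and $z+e_l$ belong to $Z$, one of them has a noncoarse $l$-th coordinate. It is therefore interior to a segment of direction $l$, which contains both points. So predecessors arise only along segments, and a point with a noncoarse coordinate has exactly one.

A segment enters $[u,v,w]$ in direction $1$ only if $u>v=w$, in direction $2$ only if $u\ge v>w$, and in direction $3$ only if $u=v$. This proves (b), and shows that two predecessors occur only at points $[j,j,i]$ where a wire from $i$ to $j$ joins other wires into $j$.

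A segment leaves $[u,v,w]$ in direction $2$ only if $u>v$, and in direction $3$ only if $u=v$. Suppose that $z-e_2,z-e_3\in Z$. If $z_2-1$ is not coarse, then $z-e_2$ is interior to a segment of direction $2$, so $z\in Z$. Otherwise $z_2$ is not coarse, hence $z_3-1$ is coarse and $z_3$ is not. Then segments leave $z-e_2-e_3$ in both directions $2$ and $3$, which is impossible. This proves (c).

Define the truth value of $z$ to be $b(z)$ if $z_1+z_2+z_3$ is even, and $1-b(z)$ if it is odd. By \eqref{eq:b}, an even point carries the OR of the truth values of its predecessors, and an odd point carries their AND. In particular, a point with one predecessor copies it. All the points $[j,j,i]$ have parity $\varepsilon_j$. By induction, $[j,j,j]$ carries the value of gate $j$. Finally, $z^*$ is odd, and $b$ equals $1$ at $z^*$ or at its predecessor. This proves (a).
\end{proof}

\subsection{Laying out the grid on the integers}

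Let $D$ be lacunary, $D_0:=D\cup\{0\}$ and $\kappa:=1-1/\lambda$. We record three properties.
\begin{enumerate}[label=(L\arabic*)]
\item Distinct $d,d'\in D_0$ satisfy $|d-d'|\ge\kappa\max(d,d')$.
\item For $a,R\ge1$, the interval $[a,Ra]$ contains $O(1+\log R)$ elements of $D$, and at least $\lfloor\log R/\log\Lambda\rfloor$.
\item There is a constant $N_0$ such that, for each $A\in D$, at most $N_0$ pairs $(d,d')\in D_0^2$ satisfy $d\ne A$ and $|d-d'-A|\le\kappa A/2$.
\end{enumerate}
The first two are immediate. In (L3), property (L1) gives $\kappa d\le d-d'\le2A$ and $d'\ge|d-A|-\kappa A/2\ge\kappa A/2$. So $d,d'\in[\kappa A/2,2A/\kappa]$, and (L2) applies.

The next lemma places the grid on the line so that each step is an element of $D$, and the translates of $D_0$ by the grid points almost never come close. The two exceptions cannot be avoided in general: the first occurs by design, and the second because steps commute.

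\begin{lemma}\label{lem:layout}
For all large $m$, there are $A_l(i)\in D\cap[m^5,m^{61}]$, for $l\in\{1,2,3\}$ and $0\le i<m$, with the following property. Put $\Phi(z):=\sum_{l=1}^3\sum_{i<z_l}A_l(i)$. If $z\ne z'$ belong to $\{0,\ldots,m-1\}^3$, if $d,d'\in D_0$, and if
\begin{equation}\label{eq:close}
|\Phi(z)+d-\Phi(z')-d'|\le m^2,
\end{equation}
then one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $z'-z=\pm e_l$ for some $l$;
\item $z+e_l=z'+e_{l'}$, $d=A_l(z_l)$ and $d'=A_{l'}(z'_{l'})$, for some $l\ne l'$.
\end{enumerate}
The $A_l(i)$ can be computed in space $O(\log m)$ from $D\cap[1,m^{63}]$.
\end{lemma}
\begin{proof}
For $j=1,\ldots,12$, choose $B_j$ independently and uniformly from $D\cap[m^{5j},m^{5j+1}]$, a set with $\Theta(\log m)$ elements. For $n\in\Z^{12}$, put $S(n):=\sum_jn_jB_j$. If $0<\|n\|_\infty\le2m$ and $j$ is the largest index with $n_j\ne0$, then
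\begin{equation}\label{eq:top}
|S(n)-n_jB_j|+m^2\le5B_j/m^3 .
\end{equation}
Call $n$ \emph{resonant} if $0<\|n\|_\infty\le m$ and $|S(n)-(d-d')|\le m^2$ for some $d,d'\in D_0$. In that case $d\ne d'$ by \eqref{eq:top}, and $d,d'\le m^{63}$ by (L1). So $d-d'$ lies in a set $\Delta$ of size $O(\log^2m)$ that does not depend on the $B_j$. By \eqref{eq:top} applied to a difference of two vectors, each element of $\Delta$ serves at most one $n$. Hence there are $O(\log^2m)$ resonant vectors. Put $H:=\lceil\log^3m\rceil$, and call $n$ \emph{short} if $\|n\|_\infty\le H$.
\begin{enumerate}
\item \emph{With probability $1-o(1)$, no short vector with at least three nonzero entries is resonant.} Fix $\delta\in\Delta$ and the three largest indices $j_1>j_2>j_3$ of nonzero entries. If $|S(n)-\delta|\le m^2$, then \eqref{eq:top} gives $|\delta|/(2H)\le B_{j_1}\le2|\delta|$. This leaves $O(\log H)$ values of $B_{j_1}$. Each determines $n_{j_1}$, as the integer nearest to $\delta/B_{j_1}$. Repeat the argument with $\delta-n_{j_1}B_{j_1}$ and $j_2$, and once more with $j_3$. Only $O(\log^3H)$ triples $(B_{j_1},B_{j_2},B_{j_3})$ are possible. Summing over $\delta$ and the indices bounds the probability of failure by $O(\log^2m\cdot\log^3H/\log^3m)=o(1)$.

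\item \emph{With probability $1-o(1)$, whenever $j>j'$ and $|B_j\pm B_{j'}-(d-d')|\le m^2$, the sign is negative, $d=B_j$ and $d'=B_{j'}$.} If $d=B_j$, then $|d'\pm B_{j'}|\le m^2$, and the conclusion follows from (L1). Given $B_j$, at most $N_0$ pairs with $d\ne B_j$ can occur, by \eqref{eq:top} and (L3). Each allows at most one value of $B_{j'}$. So the probability of failure is $O(1/\log m)$.

\item \emph{Long resonant vectors can be avoided by ordering the steps.} Fix $B_1,\ldots,B_{12}$ satisfying (a) and (b). For $\theta\in\{0,1/H,\ldots,(H-1)/H\}$, put $A_l(3h):=B_{4l-3}$, $A_l(3h+1):=B_{4l-2}$, and
\[
A_l(3h+2):=\begin{cases}B_{4l-1}&\text{if }\lfloor(h+1)\theta\rfloor>\lfloor h\theta\rfloor,\\ B_{4l}&\text{otherwise.}\end{cases}
\]
Then $\Phi(z')-\Phi(z)=S(n)$, where $n=n(z,z')$ counts the steps of each type, with signs. Writing $N_l:=n_{4l-1}+n_{4l}$, we have $|n_{4l-1}-\theta N_l|<1$, and the four entries that belong to direction $l$ have modulus at most $|N_l|+1$. If $n$ is not short, then $|N_l|\ge H$ for some $l$, so $|\theta-n_{4l-1}/N_l|<1/H$. A given vector that is not short therefore occurs for at most two values of $\theta$. As there are $O(\log^2m)$ resonant vectors, we can fix $\theta$ so that every resonant $n(z,z')$ is short.
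\end{enumerate}
Now assume \eqref{eq:close}. The vector $n(z,z')$ is resonant, hence short, and by (a) it has at most two nonzero entries. Any three consecutive steps in one direction have different types, so $\|z-z'\|_1\le2$. Distance $1$ is case (i). At distance $2$ there are two nonzero entries, both $\pm1$. By (b), exchanging $(z,d)$ and $(z',d')$ if necessary, they have opposite signs and the two steps are $d$ and $d'$. This is case (ii).

To find the $A_l(i)$, try all $B_1,\ldots,B_{12},\theta$ and test the conclusion for all $z,z'$ and all $d,d'\le m^{63}$. Every number involved has $O(\log m)$ bits.
\end{proof}

\subsection{Converting from base $\beta$ to base $2$}

\begin{lemma}\label{lem:approx}
Let $\beta\in(1,2)$, and let $\tf\in\{0,1\}^\N$ satisfy $t_1=1$ and $\pi_\beta(\tf)=1$. Given $a\in\{-1,0,1\}^n$ and a suitable prefix of $\tf$ of length $O(n)$, one can compute a dyadic rational within $2^{-n}$ of $\pi_\beta(a)$ in space $O(\log n)$. The same holds for $\beta$ in place of $\pi_\beta(a)$.
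\end{lemma}
\begin{proof}
We use Bernoulli's method for finding roots. The function $1-\tf(X)$ is holomorphic in the unit disc. As $t_1=1$ and $t_i\ge0$, its only zero with $|X|\le1/\beta$ is the simple zero $1/\beta$. Hence the Taylor coefficients of $1/(1-\tf(X))$ satisfy $u_k=C\beta^k(1+O(\rho^k))$ with $C>0$ and $\rho<1$. So $u_k/u_{k+1}=1/\beta+O(\rho^k)$.

The integer $u_k$ is the coefficient of $X^k$ in $\sum_{j\le k}(t_1X+\cdots+t_kX^k)^j$. For $k\ge3$, it can be read off from the value of this polynomial at $2^{k^2}$. Take $k$ to be a large multiple of $n$, and evaluate $a(X)$ at $u_k/u_{k+1}$. By (C1), all of this takes logarithmic space.
\end{proof}

\section{Lower bound for the greedy expansion}\label{sec:greedy}

\subsection{Construction of the input}

Let $\beta$ be lacunary and $D=D_\beta$. We first fix constants that depend only on $\beta$. Put $\gamma:=d_2$, so that $10^{\gamma-1}<_L\tf_{1:\gamma}$. Put $W_0:=2\gamma/\kappa$. By (L1), an element of $D$ above $W_0$ is at distance at least $2\gamma$ from all the others. Choose disjoint sets $C_1,C_2,C_3\subset D\cap(W_0,\infty)$ with $N_0+1$ elements each. By (P1), we can choose $W\in D$, larger than all their elements, such that
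\begin{equation}\label{eq:W}
t_d\ldots t_W<_Lt_1\ldots t_{W-d+1}\qquad\text{for }2\le d\le W_0 .
\end{equation}

Given a circuit with $k$ gates, take $Z$ and $z^*$ from Lemma~\ref{lem:grid}. Apply Lemma~\ref{lem:layout} with $m=\max(4k+6,m_0)$, where $m_0$ is a large constant. For $A=A_l(i)$, let $c_l(i)$ be the least $c\in C_l$ such that
\begin{equation}\label{eq:port}
|d-d'-(A-c)|\ge\gamma\qquad\text{for all }d,d'\in D_0\text{ with }d\ne A .
\end{equation}
It exists because, by (L3), at most $N_0$ pairs can violate \eqref{eq:port}, and each excludes at most one $c$. Define
\begin{equation}\label{eq:p}
p(z):=2+\sum_{l=1}^3\sum_{i<z_l}\bigl(A_l(i)-c_l(i)\bigr),
\qquad\text{so that}\qquad
p(z)+A_l(z_l)=p(z+e_l)+c_l(z_l).
\end{equation}

The \emph{window} of $z\in Z$ is the interval $[p(z),p(z)+W]$. A \emph{mark} is a pair $(z,d)\in Z\times D$, and its position is $p(z)+d$. We call it \emph{internal} if $d\le W$, a \emph{signal} if $d=A_l(z_l)$ and $z+e_l\in Z$ for some $l$, and \emph{stray} otherwise. By \eqref{eq:p}, a signal has the same position as the internal mark $(z+e_l,c_l(z_l))$. We call this position a \emph{port} of $z+e_l$. Different predecessors use different ports, since the $C_l$ are disjoint.

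\begin{lemma}\label{lem:spacing}
The windows and the stray marks are pairwise at distance at least $\gamma$.
\end{lemma}
\begin{proof}
If $|p(z)+d-p(z')-d'|\le2W$, then \eqref{eq:close} holds, because $2W+3mW\le m^2$.
\begin{enumerate}
\item Suppose that $z\ne z'$, $d\in D_0$ and $|p(z)+d-p(z')|\le2W$. Apply Lemma~\ref{lem:layout} with $d'=0$, which rules out case (ii). Since steps have length at least $m^5-W$, we must have $z'=z+e_l$ and $|d-A_l(z_l)|\le3W$. By (L1), $d=A_l(z_l)$, so $(z,d)$ is a signal. Thus no window and no stray mark of $z$ comes within $W$ of the window of another point. The stray marks of $z$ are also at distance at least $\gamma$ from its own window, because $W\in D$ and $W>W_0$.
\item Suppose that two stray marks $(z,d)$ and $(z',d')$ are less than $\gamma$ apart. Then $z\ne z'$, since $d,d'>W_0$. In case (i) of Lemma~\ref{lem:layout}, say $z'=z+e_l$, we have $d\ne A_l(z_l)$ because $(z,d)$ is stray, and this contradicts \eqref{eq:port}. In case (ii), \eqref{eq:p} shows that the distance is $|c_l(z_l)-c_{l'}(z'_{l'})|\ge2\gamma$, again a contradiction.\qedhere
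\end{enumerate}
\end{proof}

Let $\xf\in\{0,1\}^\N$ be the indicator sequence of the set $p(Z)+D$, and put $s:=\pi_\beta(\xf)$. Neither depends on the values $b(z)$. We now identify the greedy expansion of $s$.

\begin{lemma}\label{lem:greedy}
We have $s\in[0,1)$, and the greedy expansion of $s$ is
\[
\gf(X)=\xf(X)+\bigl(1-\tf(X)\bigr)\sum_{z\in Z}(1-b(z))X^{p(z)} .
\]
It satisfies $g_{p(z)}=1-b(z)$ for all $z\in Z$, and
\begin{equation}\label{eq:adm}
g_{i+1}\ldots g_{i+W}<_L\tf_{1:W}\qquad\text{for all }i\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Since $\tf(1/\beta)=1$, we have $\pi_\beta(\gf)=s$. By Lemma~\ref{lem:spacing}, a port carries exactly two marks, and any other position at most one. If $E$ is the set of ports, it follows that $\xf(X)=\tf(X)\sum_zX^{p(z)}-\sum_{e\in E}X^e$, and so
\[
\gf(X)=\sum_{z\in Z}X^{p(z)}\bigl(1-b(z)+b(z)\tf(X)\bigr)-\sum_{e\in E}X^e .
\]
We read off the digits. A stray mark $(z,d)$ carries $b(z)$. The port of $z$ used by a predecessor $z'$ carries $b(z)+b(z')-1$. By \eqref{eq:b}, there are two kinds of window.
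\begin{enumerate}
\item If $b(z)=0$, then $b(z')=1$ for every predecessor, and the window reads $10^W$.
\item If $b(z)=1$, the window reads $0t_1\ldots t_W$, except that the $1$ at each port with $b(z')=0$ is replaced by $0$. There is at least one such port.
\end{enumerate}
All other digits vanish, so $\gf$ is binary.

Inequality \eqref{eq:adm} is clear if the word starts with $0$ or with $10^{\gamma-1}$. By Lemma~\ref{lem:spacing} and the choice of $W_0$, the only other case is $i+1=p(z)+d$ with $b(z)=1$ and $1\le d\le W_0$. Then $g_{p(z)+d}\ldots g_{p(z)+W}$ is digitwise at most $t_d\ldots t_W$. If $d=1$, the two words differ by (b), which gives \eqref{eq:adm}. If $d\ge2$, we use \eqref{eq:W}. The lemma now follows from (P2).
\end{proof}

\subsection{Consequences on computational complexity}

It remains to make the input finite. Put $N:=m^{63}$, which exceeds every $p(z)$.

\begin{lemma}\label{lem:stable}
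If $\beta'\in(1,2)$ and $s'\in\R$ are within $2^{-N^2}$ of $\beta$ and $s$, then $s'\in(0,1)$ and the greedy expansion of $s'$ in base $\beta'$ starts with $\gf_{1:N}$.
\end{lemma}
\begin{proof}
Let $r_i=\pi_\beta(\sigma^i\gf)\in[0,1)$. If the first difference in \eqref{eq:adm} is at place $j$, then $r_i=\pi_\beta(\tf_{1:j-1})+\beta^{-j}r_{i+j}<\pi_\beta(\tf_{1:W})$, and this bound is a constant smaller than $1$. Next, take $z$ with $b(z)=1$ and $d\in D\cap(N,\Lambda N]$. The mark $(z,d)$ is stray and carries a $1$. Hence $r_i\ge2^{-(\Lambda+1)N}$ for $i\le N$.

Put $r'_0=s'$ and $r'_i=\beta'r'_{i-1}-g_i$. Then $|r'_i-r_i|\le2|r'_{i-1}-r_{i-1}|+2^{-N^2}$, so $|r'_i-r_i|\le2^{N+1-N^2}$ for $i\le N$. Since $m_0$ is large, all these $r'_i$ lie in $(0,1)$. Therefore $g_i=\lfloor\beta'r'_{i-1}\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
By Lemmas~\ref{lem:grid} and~\ref{lem:greedy}, the digit of $\gf$ at $i=p(z^*)$ is the value of the circuit. Given a polynomially long prefix of $\tf$, the function $p$ and the word $x=\xf_{1:N^3}$ can be computed in logarithmic space. We have $|\pi_\beta(x)-s|\le\beta^{-N^3}/(\beta-1)$. So $(x,i)$ is the required instance of $\Denoise(\beta)$, by Lemma~\ref{lem:stable}. Lemma~\ref{lem:approx} turns $x$ into a word $y$ of length $2N^2$ with $|\pi_2(y)-s|\le2^{-N^2}$, and $(y,i)$ is the required instance of $\Greedy(\beta)$. This proves (a).

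For a Fredholm base, the reduction can produce the prefix of $\tf$ itself. Membership in $\PP$ is Corollary~\ref{cor:inP} below. This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
(a) Exact rational arithmetic solves the problem in polynomial time. For hardness, fix a Fredholm base in the given interval. Run the reduction above, and replace the base by a dyadic approximation within $2^{-N^2}$. Lemma~\ref{lem:approx} computes one, and Lemma~\ref{lem:stable} shows that the answer does not change.

(b) For $c\in\N$, let $F_c$ be the set of bases for which $\Greedy$ has circuits of size at most $n^c+c$ and depth at most $(\log n)^c+c$ at every input length $n$. If $\bigcup_cF_c$ is not meagre, some $F_c$ is dense in an interval. Fix a Fredholm base $\beta$ in that interval. For each $k$, choose $\beta'\in F_c$ within $2^{-N^2}$ of $\beta$. By Lemma~\ref{lem:stable}, the reduction for $\beta$ followed by the circuit for $\Greedy(\beta')$ evaluates all monotone circuits with $k$ gates. Hence $\PP\subseteq\NC/\mathrm{poly}$.
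\end{proof}

\section{Lower bound for all expansions}\label{sec:any}

In this section $\beta=\beta_2$, and
\[
\tf(X)=X+\cdots+X^{16}+(1+X^2)\sum_{k\ge5}X^{2^k},
\]
so that $\tf(1/\beta)=1$ by \eqref{eq:beta2}. We encode the circuit in a number that has only one expansion. We use the following quantitative form of a standard uniqueness criterion.

\begin{lemma}\label{lem:unique}
There is $\eta>0$ with the following property. Suppose that $\hf\in\{0,1\}^\N$ has no run of $16$ equal digits. Then $\pi_\beta(\hf)\in[\eta,1-\eta]$. Moreover, every $\xf\in\{0,1\}^\N$ with $|\pi_\beta(\xf)-\pi_\beta(\hf)|<\eta\beta^{-n}$ satisfies $\xf_{1:n}=\hf_{1:n}$.
\end{lemma}
\begin{proof}
Let $r_i=\pi_\beta(\sigma^i\hf)$. Every block of $16$ digits contains a zero, so
\[
r_i\le\frac{\beta^{-1}+\cdots+\beta^{-15}}{1-\beta^{-16}}=:1-\eta ,
\]
and $\eta>0$ by \eqref{eq:beta2}. Exchanging zeros and ones gives $r_i\ge(\beta-1)^{-1}-1+\eta\ge\eta$. Suppose that $\xf$ first differs from $\hf$ at place $i$. If $h_i=0$, then $\pi_\beta(\xf)-\pi_\beta(\hf)\ge\beta^{-i}(1-r_i)$. If $h_i=1$, then $\pi_\beta(\hf)-\pi_\beta(\xf)\ge\beta^{-i}(1+r_i-(\beta-1)^{-1})$. Both bounds are at least $\eta\beta^{-i}$.
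\end{proof}

Take $Z$, $z^*$, $m$ and $N$ as before, and apply Lemma~\ref{lem:layout} to the set of powers of two. Define $p$ by \eqref{eq:p}, with the constant offsets
\[
c_1=4,\qquad c_2=8,\qquad c_3=10 .
\]
Every $p(z)$ is even. The window of $z$ is now $[p(z),p(z)+16]$. A mark is a pair $(z,d)$ with $z\in Z$ and $d\ge32$ a power of two. It occupies the \emph{two} even positions $p(z)+d$ and $p(z)+d+2$. Signals are defined as before, and the other marks are stray. A signal arriving from direction $l$ occupies the offsets $c_l$ and $c_l+2$ of the receiving window.

\begin{lemma}\label{lem:spacing2}
Distinct windows are more than $16$ apart. Stray marks are disjoint from the windows and from each other.
\end{lemma}
\begin{proof}
Part (a) of the proof of Lemma~\ref{lem:spacing}, with $W=16$, shows that no window or stray mark of $z$ starts within $32$ of $p(z')$ for $z'\ne z$. The marks of one point are disjoint from each other and from its window.

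Suppose that stray marks $(z,d)$ and $(z',d')$ overlap, with $z\ne z'$. In case (i) of Lemma~\ref{lem:layout}, say $z'=z+e_l$, we get $|d-d'-A_l(z_l)+c_l|\le2$. This is impossible modulo $32$. In case (ii), we get $|c_l-c_{l'}|\le2$, so $\{l,l'\}=\{2,3\}$. Then $z+e_l\in Z$ by Lemma~\ref{lem:grid}(c), and both marks are signals, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
By Lemma~\ref{lem:grid}(b), we can define for $z\in Z$
\[
J_z(X):=\begin{cases}
-X^8&\text{if $z$ has no predecessor},\\
X^{c_l}&\text{if its only predecessor is }z-e_l,\\
X^8+X^{10}+X^{12}&\text{if its predecessors are $z-e_2$ and $z-e_3$}.
\end{cases}
\]
Let $G$ be the set of positions that are congruent to $1$ modulo $4$ and lie in no window. Put
\[
\af(X):=\sum_{i\in G}X^i+\sum_{z\in Z}X^{p(z)}\bigl(1-J_z(X)\bigr),\qquad
\hf(X):=\af(X)+\bigl(\tf(X)-1\bigr)\sum_{z\in Z}b(z)X^{p(z)} .
\]
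Then $\pi_\beta(\hf)=\pi_\beta(\af)$. The digits of $\af$ lie in $\{-1,0,1\}$ and can be computed in logarithmic space. We check that $\hf$ satisfies the hypothesis of Lemma~\ref{lem:unique}.
\begin{enumerate}
\item Outside the windows, even positions carry $0$ or $1$ by Lemma~\ref{lem:spacing2}, and odd positions carry $1$ and $0$ alternately. So any four consecutive positions outside the windows contain both digits.

\item In the window of $z$, offset $0$ carries $1-b(z)$. Offset $j\in\{1,\ldots,16\}$ carries $b(z)+\delta_j$, where $\delta_j$ collects the incoming signals and $-J_z$. Let $b'$ and $b''$ be the values of $b$ at the predecessors. The only $\delta_j$ that can be nonzero are these.
\[
\begin{array}{l|l|l}
\text{predecessors}&\text{corrections}&b(z)\\ \hline
\text{none}&\delta_8=1&0\\
z-e_l&(\delta_{c_l},\delta_{c_l+2})=(b'-1,\ b')&1-b'\\
z-e_2,\ z-e_3&(\delta_8,\delta_{10},\delta_{12})=(b'-1,\ b'+b''-1,\ b''-1)&1-b'b''
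\end{array}
\]
In every case some correction is nonzero. The nonzero corrections equal $1$ when $b(z)=0$, and $-1$ when $b(z)=1$. Hence all digits are binary, odd offsets carry $b(z)$, and some even offset $j\in[4,12]$ carries $1-b(z)$.

\item By (a) and (b), a run of equal digits that meets a window is confined to the offsets $[-3,0]$, $[1,j-1]$, $\{j\}$ or $[j+1,19]$. Its length is at most $15$. Any other run has length at most $3$.
\end{enumerate}
Apply Lemma~\ref{lem:approx} to a long prefix of $\af$. This gives a word $y$ of length $2N$ with $|\pi_2(y)-\pi_\beta(\hf)|\le2^{1-2N}$. Every $\xf$ as in the theorem then satisfies $|\pi_\beta(\xf)-\pi_\beta(\hf)|\le3\cdot2^{-2N}<\eta\beta^{-N}$. By Lemma~\ref{lem:unique}, its digit at $i=p(z^*)$ is $h_i=1-b(z^*)$, the value of the circuit.

The remaining two assertions are Corollary~\ref{cor:inP} and Lemma~\ref{lem:approx}.
\end{proof}

\section{Upper bounds}\label{sec:upper}

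\subsection{Polynomial time for the explicit bases}

A greedy digit is the outcome of an exact comparison, so we must know how many bits of $\beta$ decide it. For algebraic bases this is the role of Garsia's separation lemma, as in \cite[Section 4.2]{AB}. For our bases we use the following substitute, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:sep}
Let $f(X):=\sum_{k\ge0}X^{2^k}$. Let $\xi\in(0,1)$ satisfy $f(\xi)=U(\xi)/V(\xi)$, where $U,V\in\Z[X]$ and $V(\xi)\ne0$. There is a constant $C$ such that, for all $n\ge1$, every nonzero $Q\in\Z[X]$ of degree at most $n$, with coefficients of modulus at most $2^n$, satisfies $|Q(\xi)|\ge\exp(-Cn^{17})$.
\end{lemma}

\begin{corollary}\label{cor:inP}
If $\beta$ is a Fredholm base or $\beta=\beta_2$, then $\Greedy(\beta)$, $\Denoise(\beta)$ and $\Encode(\beta)$ can be solved in polynomial time.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:sep} applies to $\xi=1/\beta$, with $V=1$ or $V=1+X^2$. Let $s$ be $\pi_2(y)$ or $\pi_\beta(x)$, for a word of length $n$. Then $g_i=1$ if and only if $s-\sum_{j<i}g_j\xi^j-\xi^i\ge0$. After multiplication by $2^n$, the left side is an integer polynomial in $\xi$, of degree at most $n$, with coefficients of $O(n)$ bits. Either this polynomial is zero, or its sign at $\xi$ is determined by polynomially many bits of $\xi$, which Lemma~\ref{lem:approx} supplies. The test $s<1$ is done in the same way. To solve $\Encode(\beta)$, pad $y$ with zeros and output the first $\lceil n\log_\beta2\rceil$ greedy digits.
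\end{proof}

\subsection{Logarithmic space for Pisot and Salem bases}

The classical observation behind the next proof is that the conjugates of the partial sums stay small \cite{Sc}. We use it to store only the difference between a partial sum and a reference point that can be recomputed at any time.

\begin{proof}[Proof of Theorem~\ref{thm:pisot}]
Let $e$ be the degree of $\beta$. Let $\iota:\Q(\beta)\to\R^e$ be the Minkowski embedding, with the identity as its first coordinate. The vectors $\iota(\beta^k)$, $0\le k<e$, form a basis, so $(1,0,\ldots,0)=\sum_k\omega_k\iota(\beta^k)$ for fixed real algebraic numbers $\omega_k$.

Let $s\in[0,1)$ be $\pi_2(y)$ or $\pi_\beta(x)$, for a word of length $n$, and let $0\le i\le n$. By (C1), a fixed logarithmic-space procedure computes integers $v_{i,k}$ within $1$ of $\omega_k\beta^is$. Put
\[
v_i:=\sum_{k<e}v_{i,k}\beta^k,\qquad w_i:=\sum_{j\le i}g_j\beta^{i-j},
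\]
where $\gf$ is the greedy expansion of $s$. Then $\iota(v_i)=(\beta^is,0,\ldots,0)+O(1)$. The number $w_i$ is within $1$ of $\beta^is$, and its other conjugates have modulus at most $i$. So $w_i-v_i\in\Z[\beta]$ has integer coordinates of size $O(n)$. The algorithm stores only $i$ and these coordinates, which takes $O(\log n)$ bits.

From the stored data it can recompute the coordinates of $w_i$. The digit $g_{i+1}$ is $1$ exactly when $\zeta:=\beta^{i+1}s-\beta w_i-1\ge0$. Either $2^n\zeta$ or $\beta^n\zeta$ is an algebraic integer whose conjugates have modulus $2^{O(n)}$. Taking the norm shows that $\zeta=0$ or $|\zeta|\ge2^{-O(n)}$. By (C1), the comparison can therefore be made in logarithmic space. So can the update $w_{i+1}-v_{i+1}=\beta w_i+g_{i+1}-v_{i+1}$. The test $s<1$ is a comparison of the same kind, and $\Encode(\beta)$ is handled as in Corollary~\ref{cor:inP}.
\end{proof}

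\appendix

\section{Proof of the separation lemma}\label{app}

We prove Lemma~\ref{lem:sep} by Mahler's method, using the equation $f(X^2)=f(X)-X$. See \cite{Ni} for the method, and for zero estimates more general than the one below. We write $\|A\|$ for the sum of the moduli of the coefficients of a polynomial $A$.

\begin{lemma}\label{lem:zero}
If $A\in\Q[X,Y]$ is nonzero and has degree at most $M\ge1$ in each variable, then $A(X,f(X))$ vanishes at $0$ to order at most $5M^2$.
\end{lemma}
\begin{proof}
The irreducible factors that do not involve $Y$ contribute at most $M$ in total. It suffices to show that an irreducible factor $B$ of degree $j\ge1$ in $Y$ contributes at most $4Mj$. Put $B^*(X,Y):=B(X^2,Y-X)$. Then $B^*(X,f(X))=B(X^2,f(X^2))$ vanishes to at least the same order as $B(X,f(X))$. Hence so does the resultant of $B$ and $B^*$ with respect to $Y$, which is a polynomial in $X$ of degree at most $4Mj$.

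It remains to see that this resultant is not zero. Otherwise $B$ and $B^*$ are proportional over $\Q(X)$, since $B$ is irreducible and both have degree $j$ in $Y$. The mean $\rho\in\Q(X)$ of the roots of $B$ then satisfies $\rho(X)=X+\rho(X^2)$. If $\rho$ is bounded at infinity, the right side is not. If $\rho$ has a pole of order $h\ge1$ there, the right side has a pole of order $2h$. Both cases are impossible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
We may assume that $n$ is large. Put $M:=n^2$, and let $q$ be the power of two in $[M^6,2M^6)$.
\begin{enumerate}
\item The coefficient of $X^i$ in any product $X^af(X)^j$ is an integer in $[0,2^i]$, by comparison of $f$ with $X/(1-X)$. We solve $M^2$ linear equations in $(M+1)^2$ unknowns by Cramer's rule. This gives a nonzero $A\in\Z[X,Y]$, of degree at most $M$ in each variable and with $\log\|A\|=O(M^4)$, such that $E(X):=A(X,f(X))$ vanishes at $0$ to some order $\nu\ge M^2$. By Lemma~\ref{lem:zero}, $\nu\le5M^2$.

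\item The $i$-th coefficient of $E$ is an integer of modulus at most $\|A\|2^i$. We have $\|A\|2^\nu=\exp(O(M^4))$, while $\xi^q\le\exp(-M^5)$. So the first nonzero term dominates, and
\[
\tfrac12\xi^{q\nu}\le|E(\xi^q)|\le\xi^{q(\nu-1)} .
\]

\item Consider the integer polynomial
\[
F(X):=V(X)^M\,A\Bigl(X^q,\ \frac{U(X)}{V(X)}-\sum_{2^k<q}X^{2^k}\Bigr).
\]
It satisfies $\deg F=O(Mq)$ and $\log\|F\|=O(M^4)$. The functional equation gives $F(\xi)=V(\xi)^ME(\xi^q)$. By (b), there are constants $K_1,K_2>0$ with
\[
\exp(-K_1M^2q)\le|F(\xi)|\le\exp(-K_2M^2q).
\]

\item Suppose that $Q$ has a root $\alpha$ with $|\alpha-\xi|\le\exp(-2K_1M^2q)$. In the unit disc, $|F'|\le\|F\|\deg F$. Hence $|F(\alpha)-F(\xi)|\le|F(\xi)|/2$, and
\begin{equation}\label{eq:small}
0<|F(\alpha)|\le2\exp(-K_2M^2q).
\end{equation}
The minimal polynomial of $\alpha$ over $\Z$ divides $Q$. So it has degree at most $n$ and Mahler measure at most $\|Q\|\le(n+1)2^n$. Its resultant with $F$ is a nonzero integer, which gives Liouville's inequality
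\[
|F(\alpha)|\ge\|F\|^{-n}\|Q\|^{-\deg F}\ge\exp(-O(nMq)).
\]
Since $M=n^2$, this contradicts \eqref{eq:small}.
\end{enumerate}
Every root of $Q$ is therefore at distance at least $\exp(-4K_1n^{16})$ from $\xi$. The leading coefficient of $Q$ is a nonzero integer, so $|Q(\xi)|\ge\exp(-4K_1n^{17})$.
\end{proof}

\end{document}
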